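# Stability without visibility for wavelet-sparse photoacoustic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the detectors in photoacoustic tomography miss an open set of directions, no Sobolev prior yields Hölder stability. We show that sparsity in a compactly supported wavelet basis restores Lipschitz stability, from an arbitrarily small open portion of the acquisition surface. For wavelets of approximation order $p$, the stability constant of $s$-sparse signals is at most $s^{4p-3/2+o(1)}$, whatever the positions and scales of the active wavelets. Signals with coefficients in $\ell^q$ are Hölder stable when $q<2/(6p-1)$. For Haar wavelets and spline wavelets of every order, the growth exponent, the threshold on $q$ and the Hölder exponent are all sharp. We deduce compressed sensing guarantees for limited-view data.

## 1. Introduction

Photoacoustic tomography (PAT) images optical absorption in tissue. A short light pulse generates an initial pressure, and transducers outside the body record the resulting acoustic wave. In many applications the transducers can only be placed on one side of the object. This is the *limited-view* problem.

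### 1.1. Mathematical model and stability issues

We use the free space model

$$u_{tt}-\Delta u=0\ \text{ in }\mathbb R^3\times[0,\infty),\qquad u(\cdot,0)=f,\qquad u_t(\cdot,0)=0. \tag{1}$$

The source $f$ is supported inside a closed surface $\Sigma$. The data are $U_0f=u|_{\Sigma_0\times(0,T)}$, where the aperture $\Sigma_0$ is an open subset of $\Sigma$.

For large $T$ the data determine $f$. The inversion is Lipschitz stable under the *visibility condition*, which asks that every line through the object meet the aperture [15, 10]. If an open set of such lines misses the aperture, there is no conditional Hölder estimate in any Sobolev norms [12].

Felisi [6, Sec. 1.1] recalls this obstruction and asks whether another prior can give stability for subsampled data. He proves that an $s$-sparse wavelet expansion is stably recovered from about $s$ detectors, up to logarithmic factors. These detectors are drawn from the whole of $\Sigma$, and the proof requires the problem with complete data to be well posed. The limited-view case is explicitly set aside.

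We ask whether the same prior can replace the visibility condition itself, and at what price in $s$.

### 1.2. Main contribution

Let $p$ be the approximation order of the wavelets. For an orthonormal basis this is the number of vanishing moments. The following is a simplified form of Theorems 2.2 and 2.3.

**Theorem.** *Let $\Sigma_0$ be any nonempty open subset of a smooth strictly convex surface, and suppose that every point of the object is at distance less than $T$ from $\Sigma_0$. Then, for every $\varepsilon>0$, every linear combination $f$ of $s$ wavelets satisfies*

$$\|f\|_{L^2}\le C_\varepsilon\, s^{\,4p-\frac32+\varepsilon}\,\|U_0f\|_{L^2}.$$

*For spline wavelets and small apertures, the exponent $4p-\frac32$ cannot be lowered.*

There is no finest scale in this statement and no separation condition. For Haar wavelets and small apertures the optimal constant is $s^{5/2+o(1)}$, and an $\ell^q$ prior with $q\le1$ gives Hölder stability exactly when $q<2/5$. Theorem 2.5 turns the estimate into recovery guarantees from finitely many detectors in $\Sigma_0$.

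### 1.3. Comparison with the literature

The closest work is [6], whose model and dictionary we use. For general sources, limited data lead to logarithmic estimates; see [2] for the Radon transform and [11] for the underlying instability mechanism.

Injectivity gives Lipschitz stability on each fixed finite-dimensional space, but says nothing about the constant. In other severely ill-posed problems such constants grow exponentially [1, 14]. Moreover, normalized $s$-sparse signals with unrestricted scales do not form a compact set, so even the finiteness of our constant does not follow in this way.

For limited-angle tomography, Olson [13] proposed an inversion method based on multiresolution analysis and uncertainty principles. Wang and Zhong [19] proved stability on classes defined by a condition on the Fourier transform. Frikel [7] showed that individual curvelets lie in the kernel of the limited-angle transform, so the choice of dictionary is essential. To our knowledge, no resolution-independent limited-view estimate for wavelet-sparse signals has appeared before.

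### 1.4. Main elements in the analysis

The proof is organized around the operator $D=(\partial_1\partial_2\partial_3)^p$.

- **Aliasing.** Where $f$ has no fine-scale wavelets, the low frequencies of $Df$ are repeated near a dense set of lattice directions. One of these directions is visible. This step uses the Strang–Fix conditions [16].
- **Removal of clusters.** Finer wavelets can cancel these repetitions. We make a test function vanish on their densest clusters, changing it only by visible terms, and iterate over scales. This recovers $Df$ at a cost $s^{3p-1}$. The one-dimensional multiplier we use comes from the argument of Donoho and Stark [5], and was suggested by Halász's polynomials with prescribed zeros [9].
- **Division by $D$.** By an uncertainty principle in the spirit of [5], a sparse signal cannot concentrate in frequency near the coordinate planes. Passing from $Df$ to $f$ therefore costs only $s^{p-1/2}$.

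An explicit spline construction shows that both losses can occur for the same signal.

### 1.5. Structure of the paper

Section 2 contains the setting and the statements. The stability estimates are proved in Sections 3.1–3.3, their optimality in Section 3.4, and the recovery guarantees in Section 3.5.

## 2. Setting and main result

Unlabelled norms are $L^2$ norms, and $\hat f(\xi)=\int f(x)e^{-\mathrm i x\cdot\xi}\,dx$.

### 2.1. Wavelet dictionary and sparsity

Fix a compactly supported orthonormal or biorthogonal multiresolution wavelet system on $\mathbb R$ [3, 4]. We assume that its scaling function $\varphi$ has bounded variation, and normalize it by $\hat\varphi(0)=1$. It satisfies

$$\hat\varphi(2\xi)=m_0(\xi)\hat\varphi(\xi),\qquad \sum_{k\in\mathbb Z}|\hat\varphi(\xi+2\pi k)|^2>0, \tag{2}$$

where $m_0$ is a trigonometric polynomial. The *approximation order* $p\ge1$ is the order of the zero of $m_0$ at $\pi$.

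This class contains the $C^2$ orthonormal wavelets of [6]. It also contains the *spline wavelets* of [4], for which $\varphi$ is the B-spline of order $p$ with integer knots. The Haar system is a spline system with $p=1$.

Let $(\phi_\lambda)$ be the associated separable Riesz basis of $L^2(\mathbb R^3)$, with dual basis $(\tilde\phi_\lambda)$. Each index has a level $j(\lambda)\ge0$, and level $0$ includes the scaling functions. Both $\phi_\lambda$ and $\tilde\phi_\lambda$ have supports of diameter $O(2^{-j(\lambda)})$. For $j\ge1$, the elements of level less than $j$ span the space $V_j$ generated by the functions $\prod_i\varphi(2^jx_i-k_i)$, $k\in\mathbb Z^3$.

Following [6], set

$$\Gamma=\{\lambda:\operatorname{supp}\tilde\phi_\lambda\cap B_1\neq\emptyset\},\qquad K=\overline{\bigcup_{\lambda\in\Gamma}\operatorname{supp}\phi_\lambda},\qquad \mathcal H_1=\overline{\operatorname{span}}\{\phi_\lambda\}_{\lambda\in\Gamma},$$

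where $B_1$ is the unit ball. Then $L^2(B_1)\subset\mathcal H_1$. Let $\mathcal M_{\le j_0}$ be the span of the $\phi_\lambda$ with $\lambda\in\Gamma$ and $j(\lambda)\le j_0$.

For $f\in\mathcal H_1$ write $\Phi f=(\langle f,\tilde\phi_\lambda\rangle)_{\lambda\in\Gamma}$, so that $\|\Phi f\|_{\ell^2}\asymp\|f\|$. An index is *active* if its coefficient is nonzero. The signal is *$s$-sparse* if at most $s$ indices are active.

### 2.2. PDE model for PAT

Let $\Omega\supset K$ be a smooth, bounded, strictly convex domain. Put $\Sigma=\partial\Omega$, and fix an open set $\Omega_1$ with $K\subset\Omega_1\Subset\Omega$. Let $Uf$ be the restriction of the solution of (1) to $\Sigma\times(0,T)$, and let $U_0f$ be its restriction to $\Sigma_0\times(0,T)$.

**Assumption 2.1.** The set $\Sigma_0\subset\Sigma$ is nonempty and relatively open, and $\operatorname{dist}(y,\Sigma_0)<T$ for every $y\in K$.

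Thus each point needs only one visible direction. A condition of this kind is necessary: if a point of $B_1$ is at distance more than $T$ from $\Sigma_0$, a fine wavelet near that point produces no data.

We use two results of Haltmeier and Nguyen [10, Theorems 3.1 and 3.6]. First, $U:L^2(\Omega_1)\to L^2(\Sigma\times(0,T))$ is bounded. Second, for $0\le\chi\in C_c^\infty(\Sigma\times(0,T))$, the operator $U^*\chi U$ is pseudodifferential of order zero on $\Omega_1$, with principal symbol

$$\frac14\sum_\pm\frac{\chi(x_\pm,|x_\pm-y|)}{\cos\theta_\pm}. \tag{3}$$

Here $x_\pm$ is the point where the ray from $y$ in the direction $\pm\xi$ meets $\Sigma$, and $\theta_\pm$ is the angle between the ray and the outer normal.

### 2.3. Detectors and measurements

Partition $\Sigma_0$ into detectors $E_1,\dots,E_N$ of positive area. Put $\nu_i=|E_i|/|\Sigma_0|$, and let $M_i$ denote the spatial average over $E_i$. We consider two random measurement schemes $F_1,\dots,F_m:\mathcal H_1\to L^2(0,T)$.

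- *Single-point scanning:* $F_k=M_{i_k}U$, where the indices $i_k$ are independent with law $\nu$.
- *Binary masks:* $F_k=\sum_i a_{ki}\,\nu_i^{1/2}M_iU$, where the $a_{ki}$ are independent uniform signs.

### 2.4. Main result

Define

$$\alpha_*=4p-\frac32,\qquad q_*=\frac{2}{6p-1},\qquad \vartheta_*(q)=\frac{1/q-3p+1/2}{1/q+p-1}.$$

For $q\in(0,1]$, the number $\vartheta_*(q)$ is positive exactly when $q<q_*$.

**Theorem 2.2.** *Under Assumption 2.1 the following estimates hold, with constants depending only on $\Omega,\Sigma_0,T$, the basis and the chosen exponents.*

1. *If $\alpha>\alpha_*$, then $\|f\|\le Cs^{\alpha}\|U_0f\|$ for all $s\ge1$ and all $s$-sparse $f\in\mathcal H_1$.*
2. *If $0<q<q_*$ and $0<\vartheta<\vartheta_*(q)$, then every $f\in\mathcal H_1$ with $\Phi f\in\ell^q$ satisfies*
$$\|f\|\le C\,\|U_0f\|^{\vartheta}\,\|\Phi f\|_{\ell^q}^{1-\vartheta}. \tag{4}$$
3. *If $\varepsilon>0$, then $\|f\|\le C\,2^{(3p+\varepsilon)j_0}\|U_0f\|$ for all $j_0\ge 1$ and all $f\in\mathcal M_{\le j_0}$.*

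Let $\mathcal C(s)$ be the supremum of $\|f\|/\|U_0f\|$ over nonzero $s$-sparse signals.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds.*

1. *For spline wavelets of any order $p\ge1$ and any aperture with $\operatorname{diam}\Sigma_0<1$,*
$$\lim_{s\to\infty}\frac{\log\mathcal C(s)}{\log s}=4p-\frac32.$$
*If (4) holds for some $q,\vartheta\in(0,1]$, then $q<q_*$ and $\vartheta\le\vartheta_*(q)$.*
2. *For any basis as in Section 2.1, if some line through $B_1$ misses $\overline{\Sigma_0}$, then $\mathcal C(s)\ge c_\varepsilon s^{p/3-\varepsilon}$ for every $\varepsilon>0$.*

**Remark 2.4.** In limited view, polynomial growth is therefore both sufficient and unavoidable for every basis. For the $C^2$ orthonormal wavelets of [6], we do not determine where in $[p/3,\,4p-3/2]$ the exact exponent lies.

Estimate (4) is consistent with [12]. A basis of finite order does not compress general smooth functions at the rate that $q<q_*$ requires.

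### 2.5. Recovery from finitely many detectors

**Theorem 2.5.** *Suppose that the wavelets are orthonormal and $C^2$, that Assumption 2.1 holds, and that $\alpha>\alpha_*$. There are constants $c_0,C_0,C_1>0$ with the following property.*

*Let $s,j_0\ge1$ and $\gamma\in(0,1)$. Assume that $\operatorname{diam}E_i\le c_0s^{-\alpha}2^{-j_0}$ for all $i$, and that*

$$m\ge C_0\bigl(sj_0+\log(1/\gamma)\bigr)\times\begin{cases}1&\text{for binary masks},\\ s^{2\alpha+1}&\text{for single-point scanning}.\end{cases}$$

*Then, with probability at least $1-\gamma$, the following holds simultaneously for all $s$-sparse $u_0\in\mathcal M_{\le j_0}$ and all data with $m^{-1}\sum_k\|y_k-F_ku_0\|^2\le\beta^2$. Every minimizer $u^\sharp$ of $\sum_k\|F_kv-y_k\|^2$ over $s$-sparse $v\in\mathcal M_{\le j_0}$ satisfies*

$$\|u_0-u^\sharp\|\le C_1s^\alpha\beta .$$

The decoder here is nonconvex, unlike the $\ell^1$ program of [6]. We do not claim that these values of $m$ are optimal.

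## 3. Proofs

### 3.1. Preliminary estimates

Let $\Delta_\ell$, $\ell\in\mathbb Z$, be the Fourier projection onto $\{2^\ell\le|\xi|<2^{\ell+1}\}$. Let $f_j$ be the level $j$ part of $f\in\mathcal H_1$. Then

$$\|\Delta_\ell f_j\|\lesssim2^{-|\ell-j|/2}\|f_j\|. \tag{5}$$

Indeed, $\hat f_j(2^j\xi)$ is a finite sum of products $c(\xi)\hat\psi(\xi)$, where $c$ is periodic and $\psi$ is a tensor generator. Bounded variation gives $|\hat\psi(\xi)|\lesssim\prod_i(1+|\xi_i|)^{-1}$. Hence the periodization of $|\hat\psi|^2\mathbf 1_{|\xi|>R}$ is $O(1/R)$, which proves (5) for $\ell\ge j$. For $\ell<j$ and $j\ge1$, use $|\hat\psi(\xi)|\lesssim|\xi|$. For $\ell<j=0$, use $\|\hat f_0\|_\infty\lesssim\|f_0\|$.

Call $z\in\mathbb Z^3$ *admissible* if $\hat\varphi$ has a zero of order exactly $p$ at each of the three points $2\pi z_i$.

**Lemma 3.1.** *The directions of admissible vectors are dense in $S^2$.*

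*Proof.* By (2), it suffices that each $z_i$ be odd with $\hat\varphi(\pi z_i)\neq0$. The second part of (2) gives one odd integer $z_0$ with $\hat\varphi(\pi z_0)\ne0$. For $k\in\mathbb Z$ and $b\geq 2$,

$$\hat\varphi\bigl(\pi(z_0+2^bk)\bigr)=\hat\varphi\bigl(2\pi k+2^{1-b}\pi z_0\bigr)\prod_{i=1}^{b-1}m_0(2^{-i}\pi z_0).$$

The product is nonzero, as the case $k=0$ shows. The first factor is nonzero for large $b$, because the entire function $\hat\varphi$ has isolated zeros. Thus, for each $k\in\mathbb Z^3\setminus\{0\}$, the vector $z_0(1,1,1)+2^bk$ is admissible for large $b$. Its direction tends to $k/|k|$. ∎

**Lemma 3.2.** *The set $K$ is covered by finitely many open balls $O\Subset\Omega_1$, each with an admissible vector $z$, such that the following holds with $\theta=z/|z|$. For $f\in L^2(K)$, $G\in C_c^\infty(O)$, $|\tau|\ge1$ and $M\in\mathbb N$,*

$$|\langle f,Ge^{\mathrm i\tau\theta\cdot x}\rangle|\le C\|U_0f\|\,\|G\|+C_M|\tau|^{-M}\|f\|\,\|G\|_{H^M}.$$

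*Proof.* Given $y\in K$, choose $x\in\Sigma_0$ with $|x-y|<T$. Choose $0\le\chi\in C_c^\infty(\Sigma_0\times(0,T))$ positive at $(x,|x-y|)$. By (3), the operator $U^*\chi U$ is elliptic on $O'\times W$, for some ball $O'\ni y$ and some open symmetric cone $W$.

Take $\kappa\in C_c^\infty(O')$ equal to $1$ on a smaller ball $O\ni y$. Take a symbol $a(\xi)$ of order zero, supported in a closed subcone of $W$, and equal to $1$ for $|\xi|\ge1$ in a smaller open symmetric cone. By Lemma 3.1, this last cone contains an admissible direction $\theta$.

The microlocal parametrix construction gives

$$\kappa\operatorname{Op}(a)\kappa=U^*\chi U\,Q+R,$$

where $Q$ has order zero and a kernel compactly supported in $\Omega_1\times\Omega_1$, and $R$ is smoothing. For $g=Ge^{\mathrm i\tau\theta\cdot x}$ we get

$$\langle f,g\rangle=\langle\chi Uf,UQg\rangle+\langle f,Rg\rangle+\langle f,\kappa\operatorname{Op}(1-a)g\rangle .$$

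The first term is $O(\|U_0f\|\|G\|)$. For the second, Peetre's inequality gives $\|g\|_{H^{-M}}\lesssim|\tau|^{-M}\|G\|_{H^M}$. For the third, note that $1+|\xi-\tau\theta|\gtrsim|\tau|$ on the support of $1-a$. Compactness of $K$ finishes the proof. ∎

We fix smooth cutoffs $\kappa_O\in C_c^\infty(O)$ whose sum equals $1$ near $K$.

### 3.2. Aliasing and removal of clusters

Fix a small $\varepsilon\in(0,1/6)$, and let $f$ be $n$-sparse. We may increase $n$, so we assume that $n$ is large in terms of $\varepsilon$. Set

$$A=n^{\varepsilon},\qquad A_0=n^{\varepsilon^2},\qquad \mathcal E=\|U_0f\|+n^{-5p}\|f\|.$$

Implicit multiplicative constants may depend on $\varepsilon$, but not on $f$, $n$ or any scale. The constants in exponents $O(\varepsilon)$ depend only on $p$.

We say that $G$ has *scale $\rho$ and size $S$* if $\|\partial^{\mathbf k}G\|\le C_{\mathbf k}S\rho^{-|\mathbf k|}$ for every multi-index $\mathbf k$. We call $G$ a *$\rho$-bump* if $\|\partial^{\mathbf k}G\|_\infty\le C_{\mathbf k}\rho^{-|\mathbf k|}$ for every $\mathbf k$. The constants $C_{\mathbf k}$ follow the convention above. A $\rho$-bump has scale $\rho$ and size $|\operatorname{supp}G|^{1/2}$.

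Fix $r=2^{-\ell}\lesssim1$, and put

$$f^{(\ell)}=\sum_{2^j\le n^{20p+2}/r}f_j,\qquad \mu=Df^{(\ell)}.$$

For each active $\lambda$ with $1/r\le2^{j(\lambda)}\le n^{20p+2}/r$, choose a point of $\operatorname{supp}\phi_\lambda$. Let $X$ be the collection of these points, counted with multiplicity, and let $n_\ell=\#X$. Each index is counted for $O(\log n)$ values of $\ell$, so

$$\sum_\ell n_\ell\lesssim n\log n. \tag{6}$$

Fix one triple $(O,z,\theta)$ from Lemma 3.2.

**Lemma 3.3.** *Let $G\in C_c^\infty(O)$ have scale $\rho\in[rn^{-2},r]$ and size $S$.*

1. *If $|\tau|\rho\ge A_0$, then $|\langle\mu,Ge^{\mathrm i\tau\theta\cdot x}\rangle|\lesssim(|\tau|\rho)^{3p+1}\rho^{-3p}S\,\mathcal E$.*
2. *If $\operatorname{dist}(\operatorname{supp}G,X)\ge\rho/2$, then $|\langle\mu,G\rangle|\lesssim A_0^{3p+1}\rho^{-3p}S\,\mathcal E$.*

*Proof.* Choose $M$ with $A_0^{-M}\le n^{-5p}$.

(1) Write $D(Ge^{\mathrm i\tau\theta\cdot x})=|\tau|^{3p}g$. Then $g=G'e^{\mathrm i\tau\theta\cdot x}$, where $G'$ has scale $\rho$ and size $S$. Lemma 3.2 gives $|\langle f,g\rangle|\lesssim S\mathcal E$. By (5),

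$$\|f-f^{(\ell)}\|_{H^{-1/4}}\lesssim(rn^{-20p-2})^{1/4}\|f\|\le\rho^{1/4}n^{-5p}\|f\|.$$

Since $\|g\|_{H^{1/4}}\lesssim|\tau|^{1/4}S$, the claim follows.

(2) Choose $j$ with $A_0\le2^j\rho<2A_0$. Let $v\in V_j$ be the part of $f^{(\ell)}$ of level less than $j$. Every remaining active wavelet of $f^{(\ell)}$ has a support of diameter $O(\rho/A_0)$ that contains a point of $X$. Hence $\mu=Dv$ near $\operatorname{supp}G$. Also $\|v\|\lesssim\|f\|$.

We have $\widehat{Dv}(2^j\xi)=c(\xi)\Psi(\xi)$, where $c$ is $2\pi\mathbb Z^3$-periodic and $\Psi(\xi)=\prod_i\xi_i^p\hat\varphi(\xi_i)$. Since $z$ is admissible, both $\Psi(\xi)$ and $\Psi(\xi+2\pi z)$ equal $(\xi_1\xi_2\xi_3)^p$ times an analytic function that does not vanish at $0$. Their quotient $R(\xi)=\Psi(\xi)/\Psi(\xi+2\pi z)$ is therefore analytic near $0$. With $\zeta=2\pi2^jz$, we obtain

$$\widehat{Dv}(\xi)=R(2^{-j}\xi)\,\widehat{Dv}(\xi+\zeta)\qquad\text{for small }|2^{-j}\xi|.$$

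Let $R_M$ be the Taylor polynomial of $R$ of degree $M-1$. Then, for all $\xi$,

$$\bigl|\widehat{Dv}(\xi)-R_M(2^{-j}\xi)\widehat{Dv}(\xi+\zeta)\bigr|\lesssim|2^{-j}\xi|^M\bigl(|\widehat{Dv}(\xi)|+|\widehat{Dv}(\xi+\zeta)|\bigr).$$

For small $|2^{-j}\xi|$ this is Taylor's theorem, and otherwise it is the triangle inequality.

Define $G'$ by $\widehat{G'}(\xi)=\overline{R_M(2^{-j}\xi)}\,\hat G(\xi)$. It is obtained from $G$ by a differential operator, so $\operatorname{supp}G'\subset\operatorname{supp}G$. It has scale $\rho$ and size $S$. Plancherel's theorem gives

$$|\langle\mu,G\rangle-\langle\mu,G'e^{\mathrm i\zeta\cdot x}\rangle|\lesssim2^{3pj}A_0^{-M}S\|f\|.$$

Now apply part (1) to $G'$ with $\tau=|\zeta|\asymp A_0/\rho$. ∎

**Lemma 3.4.** *Let $Y\subset\mathbb R/\mathbb Z$ be a union of at most $A/A_0^2$ intervals of length $4/A$. There is a smooth $1$-periodic function $v$ that vanishes on $Y$ and satisfies*

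$$\|v^{(k)}\|_\infty\le C_kA^k\quad(k\ge0),\qquad \hat v(0)=1,\qquad \hat v(h)=0\quad(0<|h|\le A_0).$$

*Proof.* Take a $(1/A)$-bump $0\le w\le1$ with $w=1$ on $Y$ and $\int w\lesssim A_0^{-2}$. Let $P$ be the projection onto the frequencies $|h|\le A_0$. For large $n$ and every bounded $g$,

$$\|P(wg)\|_\infty\le(2A_0+1)\|w\|_{L^1}\|g\|_\infty\le\tfrac12\|g\|_\infty.$$

The equation $g=1+P(wg)$ therefore has a solution with $\|g\|_\infty\le2$, and $g$ is a trigonometric polynomial of degree at most $A_0$. Put $v=(1-w)g$. Then $Pv=1$, and the derivative bounds follow from Bernstein's inequality. ∎

The next lemma is the central step. It handles test functions that meet $X$.

**Lemma 3.5.** *If $G\in C_c^\infty(O)$ is an $r$-bump supported within distance $3r$ of $X$, then*

$$|\langle\mu,G\rangle|\lesssim n^{O(\varepsilon)}\,n_\ell^{3p-1}\,r^{3/2-3p}\,\mathcal E.$$

*Proof.* We may assume that $n_\ell\ge1$. Put

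$$r_k=rA^{-k},\qquad t_k=n_\ell\,(A/A_0^2)^{-k},$$

and let $k_*$ be the first index with $t_{k_*}<1$. Since $A/A_0^2=A^{1-2\varepsilon}$, we have

$$k_*\le 2/\varepsilon,\qquad A^{k_*}\le A\,n_\ell^{1/(1-2\varepsilon)}\le n_\ell\, n^{4\varepsilon}. \tag{7}$$

In particular $r_{k_*}\ge rn^{-2}$.

We construct $r_k$-bumps $G_k\in C_c^\infty(O)$ with $|\operatorname{supp}G_k|\lesssim n_\ell r_k^3$ and

$$G_k(x)\neq0\quad\Longrightarrow\quad\#\bigl(X\cap B(x,r_k)\bigr)\le t_k. \tag{8}$$

Start with $G_0=G$, and suppose that $G_k$ is given for some $k<k_*$.

*Covering the clusters.* Let $(\chi_Q)$ be a partition of unity by $r_k$-bumps whose supports have bounded overlap and diameter at most $r_k/2$. Call a point $y$ *heavy* if $\#(X\cap B(y,r_{k+1}))>t_{k+1}$.

Consider $Q$ such that $G_k\chi_Q(x)\ne0$ for some $x$. Take a maximal $2r_{k+1}$-separated set of heavy points in $\operatorname{supp}\chi_Q$. The balls of radius $r_{k+1}$ around these points are disjoint and lie in $B(x,r_k)$. By (8), there are at most $t_k/t_{k+1}=A/A_0^2$ of them.

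The heavy points of $\operatorname{supp}\chi_Q$ are therefore mapped by $y\mapsto\theta\cdot y/r_k$ into at most $A/A_0^2$ intervals of length $4/A$. Let $v_Q$ be the function that Lemma 3.4 gives for these intervals.

*Removing the clusters.* Set

$$\widetilde G(x)=G_k(x)\sum_Q\chi_Q(x)\,v_Q(\theta\cdot x/r_k).$$

This is an $r_{k+1}$-bump that vanishes at every heavy point. Moreover,

$$\widetilde G-G_k=\sum_{|h|>A_0}e^{2\pi\mathrm ih\,\theta\cdot x/r_k}\;G_k\sum_Q\hat v_Q(h)\chi_Q .$$

The $h$-th amplitude has scale $r_k$ and size $(1+|h|/A)^{-3p-3}(n_\ell r_k^3)^{1/2}$. Summing the bounds of Lemma 3.3(1) gives

$$|\langle\mu,\widetilde G-G_k\rangle|\lesssim A^{3p+2}\,n_\ell^{1/2}\,r_k^{3/2-3p}\,\mathcal E. \tag{9}$$

*Passing to the next scale.* Let $\kappa$ be an $r_{k+1}$-bump that equals $1$ within distance $r_{k+1}/2$ of $X$ and vanishes at distance at least $r_{k+1}$. Put $G_{k+1}=\kappa\widetilde G$. This function satisfies (8) and the support bound at index $k+1$. Lemma 3.3(2) applies to $(1-\kappa)\widetilde G$ and gives

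$$|\langle\mu,\widetilde G-G_{k+1}\rangle|\lesssim A_0^{3p+1}r_{k+1}^{-3p}(n_\ell r_k^3)^{1/2}\,\mathcal E. \tag{10}$$

*Conclusion.* If $G_{k_*}(x)\neq0$, then $B(x,r_{k_*})$ meets $X$. This contradicts (8), because $t_{k_*}<1$. Hence $G_{k_*}=0$.

There are at most $2/\varepsilon$ steps, so all constants remain bounded in terms of $\varepsilon$. Summing (9) and (10) yields

$$|\langle\mu,G\rangle|\lesssim n^{O(\varepsilon)}n_\ell^{1/2}r_{k_*}^{3/2-3p}\,\mathcal E,$$

and (7) finishes the proof. ∎

### 3.3. Proof of the main result

We first prove an estimate with two sparsity parameters.

**Proposition 3.6.** *Let $1\le s\le n$. Suppose that $f$ is $n$-sparse and that $\|f-g\|\le\|f\|/4$ for some $s$-sparse $g$. Then, for every $b>3p-1$,*

$$\|f\|\le C_b\,s^{p-1/2}\,n^{b}\,\|U_0f\|.$$

*Proof.* We keep the notation of Section 3.2. Set $\delta=1/(sA)$ and

$$\mathcal G_\ell=\{2^\ell\le|\xi|<2^{\ell+1}:\ |\xi_1\xi_2\xi_3|\ge\delta|\xi|^3\}.$$

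We use the elementary area bound

$$|\{\xi\in S^2:|\xi_1\xi_2\xi_3|\le t\}|\lesssim t\log(1/t),\qquad 0<t\le1/2. \tag{11}$$

*Step 1: an uncertainty principle.* Put $g'=\sum_j\sum_{|\ell-j|\le k_0}\Delta_\ell g_j$. By (5) and Young's inequality, $\|g-g'\|\le\|g\|/4$ for some $k_0$ depending only on the basis.

Let $\mathcal J$ be the set of integers within distance $k_0$ of an active level of $g$. Then $\#\mathcal J\lesssim s$, and $2^{-\ell}\lesssim 1$ for $\ell\in\mathcal J$. Let $\Pi$ be the Fourier projection onto $\bigcup_{\ell\in\mathcal J}\mathcal G_\ell$.

We have $|\hat\phi_\lambda|\lesssim2^{-3j(\lambda)/2}$, and in $g'$ this function is truncated to $|\xi|\lesssim2^{j(\lambda)}$. By (11) and the Cauchy–Schwarz inequality,

$$\|(1-\Pi)g'\|\lesssim\bigl(s\delta\log(1/\delta)\bigr)^{1/2}\|g\|.$$

For large $n$ this gives $\|(1-\Pi)g'\|\le\|g\|/4$. Hence $\|\Pi g\|\ge\|g\|/2$, and so

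$$\|\Pi f\|\ge\|f\|/8. \tag{12}$$

*Step 2: one frequency band.* Fix a nonnegative even function $\eta\in C_c^\infty(B_1)$ with integral $1$ and with $\hat\eta\ge1/2$ on $\{|\xi|\le2\}$. Put $\eta_r=r^{-3}\eta(\cdot/r)$.

For $\ell\in\mathcal J$ and $r=2^{-\ell}$, write $\mu*\eta_r=h'+h''$, where $h'$ is the restriction to $W=\{\operatorname{dist}(\cdot,X)\le2r\}$. We estimate both parts by duality.

If $|\psi|\le\mathbf 1_W$, then each $\kappa_O(\psi*\eta_r)$ satisfies the hypotheses of Lemma 3.5. If $\|\psi\|\le1$ and $\psi=0$ on $W$, then each $\kappa_O(\psi*\eta_r)$ satisfies those of Lemma 3.3(2), with scale $r$ and size $1$. Therefore

$$\|h'\|_{L^1}\lesssim n^{O(\varepsilon)}n_\ell^{3p-1}r^{3/2-3p}\mathcal E,\qquad \|h''\|\lesssim n^{O(\varepsilon)}r^{-3p}\mathcal E.$$

On $\mathcal G_\ell$ we have

$$|\widehat{f^{(\ell)}}(\xi)|\le2|\xi_1\xi_2\xi_3|^{-p}\bigl(\|h'\|_{L^1}+|\widehat{h''}(\xi)|\bigr).$$

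By (11) and a dyadic decomposition,

$$\int_{\mathcal G_\ell}|\xi_1\xi_2\xi_3|^{-2p}\,d\xi\lesssim r^{6p-3}\delta^{1-2p}\log(1/\delta).$$

Finally, (5) gives $\|\Delta_\ell(f-f^{(\ell)})\|\lesssim\mathcal E$. Together these estimates yield

$$\|\hat f\|_{L^2(\mathcal G_\ell)}\lesssim n^{O(\varepsilon)}\bigl(s^{p-1/2}n_\ell^{3p-1}+s^p\bigr)\mathcal E.$$

*Step 3: summation.* Sum the squares over $\ell\in\mathcal J$, and use (6), (12) and $s\le n$:

$$\|f\|\lesssim n^{O(\varepsilon)}\bigl(s^{p-1/2}n^{3p-1}+s^{p+1/2}\bigr)\mathcal E\lesssim s^{p-1/2}n^{3p-1+O(\varepsilon)}\bigl(\|U_0f\|+n^{-5p}\|f\|\bigr).$$

For small $\varepsilon$ and large $n$, the last term is absorbed into the left side. ∎

*Proof of Theorem 2.2.* Part (1) is Proposition 3.6 with $n=s$.

For part (2), put $\sigma=1/q-1/2$. The assumptions on $q$ and $\vartheta$ mean that

$$\vartheta=\frac{\sigma-b}{\sigma+p-1/2}\qquad\text{for some }b\in(3p-1,\sigma).$$

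Normalize $\|f\|=1$, and let $L=\|\Phi f\|_{\ell^q}\gtrsim1$. Let $f_{[k]}$ retain the $k$ largest coefficients of $f$. Stechkin's inequality gives $\|f-f_{[k]}\|\le CLk^{-\sigma}$.

Choose $s\asymp L^{1/\sigma}$ with $CLs^{-\sigma}\le1/10$. For $n\ge s$, Proposition 3.6 applies to $f_{[n]}$ with $g=f_{[s]}$. Since $U_0$ is bounded,

$$1\lesssim s^{p-1/2}n^b\bigl(\|U_0f\|+s^\sigma n^{-\sigma}\bigr).$$

Take $n=\lceil C's^{1/\vartheta}\rceil$, with $C'$ large enough to absorb the last term. Since $p-1/2+b/\vartheta=\sigma(1/\vartheta-1)$, we get $1\lesssim L^{1/\vartheta-1}\|U_0f\|$. This is (4).

For part (3), take $n\asymp2^{3j_0}$ and $\ell=j_0+k_1$, where $k_1$ is a large constant. Then $X$ is empty and $\mu=Df$. By (5), $\langle f,f*\eta_r\rangle\gtrsim\|f\|^2$.

Let $G$ be obtained by integrating $f*\eta_r$ from $-\infty$, $p$ times in each variable. Then $DG=f*\eta_r$, and each $\kappa_OG$ has scale $r$ and size $\|f\|$. Lemma 3.3(2) gives

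$$\|f\|^2\lesssim n^{O(\varepsilon)}2^{3pj_0}\|f\|\,\mathcal E.$$

We absorb the term $n^{-5p}\|f\|$ as before. ∎

### 3.4. Proof of Theorem 2.3

**Lemma 3.7.** *Let $y_0\in B_1$, and let $W$ be an open symmetric cone containing $x-y_0$ for every $x\in\overline{\Sigma_0}$. If $f$ is supported in a sufficiently small fixed ball around $y_0$, then*

$$\|U_0f\|\lesssim\|\hat f\|_{L^2(W)}+\|f\|_{H^{-1}}.$$

*Proof.* Let $\kappa$ be a cutoff near $y_0$ that equals $1$ on the ball. Write $f=\kappa f'+\kappa f''$, where $\widehat{f'}=\mathbf 1_W\hat f$. The boundedness of $U$ handles $\kappa f'$.

By Kirchhoff's formula, the Fourier transform in $t>0$ of the trace at $x\in\Sigma_0$ of the wave with datum $\kappa f''$ is

$$\frac{\mathrm i\tau}{(2\pi)^3}\int_{W^c}\hat f(\xi)\int\frac{\kappa(y)\,e^{\mathrm i(\xi\cdot y-\tau|x-y|)}}{4\pi|x-y|}\,dy\,d\xi .$$

If $\operatorname{supp}\kappa$ is small, the $y$-gradient of the phase has length $\gtrsim|\xi|+|\tau|$. The inner integral is then $O((1+|\xi|+|\tau|)^{-M})$ for every $M$, which gives the claim. ∎

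We build the examples at unit scale and then shrink them. Let $n$ be a large power of $2$, and let $f$ be supported in a ball of radius $O(n)$ around $0$. Put

$$F(x)=2^{3J/2}f\bigl(2^J(x-y_1)\bigr),\qquad 2^J=n^{5p},$$

where $y_1$ is a point of $2^{-J}\mathbb Z^3$ nearest to $y_0$. By the Sobolev and Hölder inequalities, $\|F\|_{H^{-1}}\lesssim\|F\|_{L^{6/5}}\lesssim n^{1-5p}\|f\|$. Hence

$$\|F\|=\|f\|,\qquad \|U_0F\|\lesssim\|\hat f\|_{L^2(W)}+n^{1-5p}\|f\|. \tag{13}$$

To count coefficients, note that an element of $V_j$ supported in $R$ cubes of side $2^{-j}$ has $O(Rj)$ active indices.

*Proof of part (1).* Since $\operatorname{diam}\Sigma_0<1$, there is $y_0\in(-1/2,1/2)^3$ such that $\overline{\Sigma_0}-y_0$ lies in an open coordinate octant. The spline spaces $V_j$ are invariant under coordinate reflections, so we may assume that it is the positive octant. Lemma 3.7 then applies with

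$$W=W_+\cup(-W_+),\qquad W_+=\{\xi:\ \xi_i>c|\xi|\text{ for }i=1,2,3\},$$

for some $c>0$.

*Parameters.* Let $k_*$ be a large integer and put $\varepsilon=1/k_*$. Let $A_0$ be a large power of $2$, and put $A=A_0^{k_*}$ and $n=A^{k_*}$. Define

$$w_1=A_0^2,\qquad h_k=w_k/A,\qquad w_{k+1}=A_0^2h_k.$$

These are powers of $2$, and $w_k=n^{O(\varepsilon)}A^{1-k}$ for $k\le k_*+1$. Fix an integer $s$ with $A_0^7\le s\le n$, and an integer $M$, depending only on $p$ and $k_*$, with $A_0^{3p-M}\le n^{-3p}$.

*The initial signal.* Let $b$ be the B-spline of order $p$ supported on $[0,p]$, and let $T_y$ denote translation by $y$. Define

$$f^0=(1-T_{e_1})^M\bigl[b(x_1)\,b(x_2)\,s^{p-1}b(x_3/s)\bigr].$$

This spline is supported in a tube of length $O(s)$, and $\|f^0\|\asymp s^{p-1/2}$. The measure

$$\mu^0=Df^0=(1-T_{e_1})^{M+p}(1-T_{e_2})^p(1-T_{se_3})^p\delta_0$$

has $O(1)$ atoms of bounded mass, and $|\widehat{\mu^0}(\xi)|\lesssim|\xi|^M$.

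*Spreading the atoms along segments.* For $t>0$ let $b_t(x)=t^{3p-3}\prod_ib(x_i/t)$. Then

$$Db_t=\prod_i(1-T_{te_i})^p\delta_0=\delta_0+\sum_{e\in\{0,\dots,p\}^3\setminus\{0\}}c_e\,\delta_{te},$$

with coefficients $c_e$ independent of $t$. Fix a nonzero function $0\le\rho\in C_c^\infty(0,1)$. Let $\rho_a$, $a\in\mathbb Z$, be proportional to $\rho(a/A)$, with $\sum_a\rho_a=1$. Set

$$g_k=\sum_a\rho_a\,b_{ah_k},\qquad \omega_k=\delta_0-Dg_k=-\sum_{e\ne0}c_e\sum_a\rho_a\,\delta_{ah_ke}.$$

The function $g_k$ is a spline of mesh $h_k$, supported in a ball of radius $O(w_k)$, with $\|g_k\|\lesssim w_k^{3p-3/2}$. The measure $\omega_k$ has $O(A)$ atoms, each of mass $O(1/A)$.

For $1\le k\le k_*$, put $f^k=f^{k-1}*\omega_k$ and $\mu^k=Df^k=\mu^{k-1}*\omega_k$. Write $f=f^{k_*}$ and $\mu=\mu^{k_*}$. Then

$$f=f^0-\sum_{k=1}^{k_*}\mu^{k-1}*g_k. \tag{14}$$

Here $\mu^{k-1}$ is a sum of $O(A^{k-1})$ atoms of mass $O(A^{1-k})$, located in $h_k\mathbb Z^3$. Thus $\|f-f^0\|\lesssim A_0^{6p-3}$. Since $s\ge A_0^7$, it follows that $\|f\|\asymp s^{p-1/2}$.

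*The visible energy.* On $W$ we have $|\hat f(\xi)|\lesssim|\xi|^{-3p}|\hat\mu(\xi)|$. We also have $|e\cdot\xi|\asymp|\xi|$ for each vector $e$ above.

Suppose that $\xi\in W$ and $A_0/w_k\le|\xi|\le A_0/w_{k+1}$. Then $A_0/A\lesssim|h_ke\cdot\xi|\lesssim1/A_0$, and Poisson summation gives $|\hat\omega_k(\xi)|\lesssim A_0^{-M}$. All other factors of $\hat\mu$ are bounded. The range $|\xi|\le1/A_0$ is handled by the factor $\widehat{\mu^0}$. With $\Lambda=A_0/w_{k_*+1}$, we obtain

$$\|\hat f\|_{L^2(W\cap\{|\xi|\le\Lambda\})}\lesssim A_0^{3p-M}\le n^{-3p}.$$

For higher frequencies we bound the local mass of $\mu$. The measure $|\omega_k|$ is supported in a ball of radius $O(w_k)$, and gives mass $O(w_{k+1}/w_k)$ to each ball of radius $O(w_{k+1})$.

Suppose that $x_k\in\operatorname{supp}\omega_k$ and that $x_1+\dots+x_{k_*}$ lies in a given ball of radius $w_{k_*+1}$. Then $x_1,\dots,x_{k-1}$ confine $x_k$ to a ball of radius $O(w_{k+1})$. Multiplying the resulting bounds gives

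$$\sup_x|\mu|\bigl(B(x,w_{k_*+1})\bigr)\lesssim w_{k_*+1}.$$

Consequently, for $R\ge\Lambda$,

$$\int_{|\xi|\le2R}|\hat\mu|^2\,d\xi\lesssim\|\mu*\eta_{1/R}\|_{L^1}\|\mu*\eta_{1/R}\|_\infty\lesssim R^3w_{k_*+1}.$$

Summing $R^{3-6p}w_{k_*+1}$ over dyadic $R\ge\Lambda$ gives $\|\hat f\|_{L^2(W)}\lesssim n^{1-3p+O(\varepsilon)}$. By (13),

$$\|F\|\asymp s^{p-1/2},\qquad \|U_0F\|\lesssim n^{1-3p+O(\varepsilon)}. \tag{15}$$

*The coefficients.* After rescaling, $f^0$ has $O(s\log n)$ active indices. Each translate of $g_k$ in (14) has $O(A^3\log n)$. Thus $F$ has $O(n^{1+O(\varepsilon)})$ active indices.

Take $s=n$ in (15). The values of $n$ form a geometric sequence, $\mathcal C$ is nondecreasing, and $\varepsilon$ is arbitrarily small. Hence $\liminf\log\mathcal C(s)/\log s\ge4p-3/2$. Theorem 2.2 gives the reverse inequality for the upper limit.

Now let $q\in(0,1]$ and $\sigma=1/q-1/2$, and allow the exponents $O(\varepsilon)$ to depend on $q$. An $R$-sparse function $g$ satisfies $\|\Phi g\|_{\ell^q}\lesssim R^\sigma\|g\|$. Apply this to the rescaled $f^0$ and to each rescaled translate in (14), and use the $q$-triangle inequality:

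$$\|\Phi F\|_{\ell^q}^q\lesssim n^{O(\varepsilon)}\Bigl(s^{(\sigma+p-1/2)q}+\sum_{k=1}^{k_*}A^{(k-1)(1-(3p-1/2)q)}\Bigr).$$

It follows that

$$\|\Phi F\|_{\ell^q}\lesssim n^{O(\varepsilon)}\bigl(s^{\sigma+p-1/2}+n^{\sigma-3p+1}\bigr). \tag{16}$$

Suppose that (4) holds. If $q\ge q_*$, then $\sigma\le3p-1$. Taking $s=A_0^7$ in (15) and (16) gives $1\lesssim n^{(1-3p)\vartheta+O(\varepsilon)}$, which is false for small $\varepsilon$ and large $n$.

If $q<q_*$, take $s=\lceil n^{\vartheta_*}\rceil$, which balances the two terms in (16). Letting $n\to\infty$ and then $\varepsilon\to0$ gives

$$(p-\tfrac12)\vartheta_*\le(1-3p)\vartheta+(\sigma-3p+1)(1-\vartheta).$$

Since $\sigma-3p+1=(\sigma+p-\frac12)\vartheta_*$, this reduces to $\vartheta\le\vartheta_*$. ∎

*Proof of part (2).* Let $y_0\in B_1$ lie on the given line. Lemma 3.7 applies with $W$ the complement of a narrow closed double cone around the direction of that line. Choose $g\neq0$ with $\hat g\in C_c^\infty$ supported outside $W$.

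For $n=2^j$, cut off $g$ smoothly at radius $n^\varepsilon$, and let $f$ be the projection of the result onto $V_j$ associated with the wavelet system. The rapid decay of $g$ and the Jackson inequality of order $p$ [3] give $\|f-g\|\lesssim n^{-p}$.

By (13), $\|F\|\asymp1$ and $\|U_0F\|\lesssim n^{-p}$. The signal $F$ has $O(n^{3+3\varepsilon}\log n)$ active indices, which proves the claim. ∎

### 3.5. Proof of Theorem 2.5

Let $f\in\mathcal M_{\le j_0}$ be $2s$-sparse. Spatial derivatives commute with (1), so the boundedness of $U$ gives

$$\|Uf\|_{L^2(0,T;H^1(\Sigma))}\lesssim\|f\|_{H^1}\lesssim2^{j_0}\|f\|.$$

Every $v\in H^1(\Sigma)$ satisfies $|v(x)-v(y)|\le|x-y|(g(x)+g(y))$ almost everywhere, for some $g$ with $\|g\|\lesssim\|v\|_{H^1}$ [8]. Replacing $U_0f$ by its detector averages therefore changes it by $O(c_0s^{-\alpha}\|f\|)$ in $L^2$. For small $c_0$, Theorem 2.2(1) gives, for both schemes,

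$$\mathbb E\|F_kf\|^2=\sum_i\nu_i\|M_iUf\|^2\gtrsim s^{-2\alpha}\|f\|^2. \tag{17}$$

There are at most $e^{Csj_0}$ supports $S$ of size at most $2s$. For a fixed $S$, we estimate the probability that the inequality

$$\frac1m\sum_k\|F_kf\|^2\ge cs^{-2\alpha}\|f\|^2 \tag{18}$$

fails for some $f$ with coefficients supported in $S$.

*Single-point scanning.* The coherence bound of [6, Proposition 3.4] states that $\|M_iU\phi_\lambda\|\lesssim1$, uniformly in the detector and in $\lambda$. The Gram matrices of $(F_k\phi_\lambda)_{\lambda\in S}$ are thus independent, positive semidefinite and of norm $O(s)$. By (17) and the matrix Chernoff inequality [17], the failure probability is at most $2s\exp(-c'ms^{-2\alpha-1})$.

*Binary masks.* By the Kahane–Khintchine inequality, the variables $\|F_kf\|^2/\mathbb E\|F_kf\|^2$ have uniformly bounded subexponential norm. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of the quadratic form in (17), as in [18, Chapter 4]. The failure probability is at most $\exp(Cs-c'm)$.

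A union bound now gives (18) for all $2s$-sparse $f\in\mathcal M_{\le j_0}$, with probability at least $1-\gamma$. By minimality of $u^\sharp$,

$$\frac1m\sum_k\|F_k(u^\sharp-u_0)\|^2\le4\beta^2.$$

Applying (18) to $u^\sharp-u_0$ completes the proof. ∎
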